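# Nonoverlapping domain decomposition with global optimality bounds for mixed-integer tracking control of semilinear gas networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study mixed-integer optimal control of semilinear gas flow in networks with valves and compressors. The time horizon is fixed, the friction law is globally Lipschitz, and the cost tracks pressure and flow on all pipes. We first show that the Robin iteration with virtual controls can fail for discrete decisions: in a frictionless network, a single valve switches infinitely often for all parameters and starting values. The main result is that no iteration is needed. For networks with uniformly bounded physical parameters and bounded node density in the plane, we solve the virtual control problems globally, once on each of $L$ shifted partitions into sub-networks with $O(L^2)$ nodes. This yields a control within a factor $1+C/L$ of the global optimum, and a lower bound of the same accuracy. The constant is independent of the network size, the time step, the initial data, and the targets. The order $1/L$ is optimal among local methods on this problem class. State constraints are met approximately, at a slower rate.

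**Keywords:** mixed-integer optimal control, gas networks, nonoverlapping domain decomposition, virtual controls, global optimization

## 1. Introduction

We consider the operation of a gas network whose pipes obey the semilinear isothermal Euler equations. The operator prescribes boundary flows or pressures, switches valves, and runs compressors in order to track given pressures and flows. This is a nonconvex mixed-integer problem. To reduce its size, Leugering et al. (2017) proposed to cut the network, to pose a virtual control problem on each sub-network in the manner of Lagnese and Leugering (2004), and to iterate on Robin data at the cuts. Their convergence analysis is local and keeps the switching decisions fixed. They left open what happens when the sub-networks optimize these decisions as well, and they warned of a Zeno phenomenon; see their Remark 1 and Example 7. Behind this lies the question that motivates the whole approach: can the global optimum of a large network be approached by solving only small mixed-integer problems?

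We answer this question for a fixed horizon, Lipschitz friction, a cost that tracks the full state, and networks of bounded density; see (A1)–(A3) below. The first step shows that the Zeno phenomenon occurs and that no choice of parameters removes it (Theorem 1). The second and main step keeps the virtual control problems but moves the cuts instead of updating the data. Global solutions on sub-networks with $O(\varepsilon^{-2})$ nodes then give the global optimum up to a factor $1+\varepsilon$, however large the network is (Theorem 4). This holds in continuous time, for the semi-implicit time discretization, and for instantaneous control. It needs no convexity, no smallness of the data, and no initial guess, and compressors may lie on cycles. The third step shows, by continuous-time examples, that the rate is optimal and that, unless P = NP, the density assumption cannot simply be dropped (Theorem 6).

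The closest earlier work is that of Krug et al. (2024), who decompose mixed-integer gas transport problems by a penalty alternating direction method. Such methods aim at partial minima. Hante et al. (2023) decompose mixed-integer optimality systems in time and prove convergence for linear-quadratic problems. Baraldi and Manns (2025) obtain stationary points of integer control problems by domain decomposition, and Na et al. (2022) prove local convergence of a Schwarz method under second-order conditions. Global methods such as those of Gugat et al. (2018) and Sun et al. (2024) solve a mixed-integer problem that grows with the whole system. To our knowledge, no global guarantee from sub-problems of bounded size was known for the present problem.

Shifting a partition is an idea of Baker (1994) and Hochbaum and Maass (1985). Mezei et al. (2022) apply it to minimization problems with finitely many labels whose solutions can be blended. Here the controls range over function spaces, the state equation couples the blocks, and the local states do not match at the cuts. The new ingredients are interface data that make the price of a cut proportional to the tracking cost of the cut pipe, and a Caccioppoli-type inequality for mixed-integer minimizers. Each theorem is stated at the end of the argument that proves it.

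## 2. Modeling of pipes and networks

### 2.1. A single pipe

Fix $T>0$. The step $\tau=0$ stands for continuous time, with $D_0=\partial_t$. For $\tau=T/N$, all functions are constant in time on the intervals $((n-1)\tau,n\tau]$, and $D_\tau y(t)=(y(t)-y(t-\tau))/\tau$. The state $y_i=(p_i,q_i)$ of pipe $i$ consists of pressure and flow. On $(0,\ell_i)\times(0,T]$ it satisfies

$$
\beta_iD_\tau p_i+\partial_xq_i=0,\qquad
\alpha_iD_\tau q_i+\partial_xp_i+F_i\big(p_i(x,t-\tau),q_i(x,t)\big)=0, \tag{1}
$$

with $y_i=y_i^0\in L^2$ for $t\le0$. The cases $\tau=0$, $\tau>0$, and $\tau=T$ correspond to Systems 1, 2, and 3 of Leugering et al. (2017). Their friction $\gamma_iq|q|/p$ is singular at vacuum. We have in mind the law

$$
F_i(p,q)=\frac{\gamma_i\,q|q|}{\max\{p,|q|/M\}},\qquad F_i(p,0)=0, \tag{2}
$$

which is globally Lipschitz and agrees with theirs for $|q|\le Mp$. For suitable $M$, this region contains all subsonic states; see also Remark 1.

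With $c_i=(\alpha_i\beta_i)^{-1/2}$, the Riemann invariants $R^\pm=\sqrt{\beta_i}\,p\pm\sqrt{\alpha_i}\,q$ satisfy

$$
D_\tau R^\pm\pm c_i\partial_xR^\pm=\mp F_i/\sqrt{\alpha_i}. \tag{3}
$$

For $\tau=0$, a solution is an $L^2$ function that satisfies (3) along almost every characteristic and has traces in $L^2(0,T)$ at both ends. For $\tau>0$, it is in $H^1$ at each time level. Unlabeled norms are $L^2$ norms.

Suppose that $D_\tau X\pm c\,\partial_xX=S$ on $(x_0,x_1)$, that $X=0$ for $t\le0$, and that $\varphi(x)\ge0$ is smooth. Since $D_\tau(X^2)\le2XD_\tau X$, we have

$$
\int\varphi X(t)^2\,dx\pm c\int_0^t[\varphi X^2]_{x_0}^{x_1}\,dt'
\le\int_0^t\!\!\int\big(\pm c\,\varphi'X^2+2\varphi XS\big)\,dx\,dt', \tag{4}
$$

where $t$ is a grid point if $\tau>0$.

### 2.2. The network

Let $G=(V,E)$ be a connected graph without loops, and let $E_j$ be the set of pipes at node $j$. Put $d_{ij}=-1$ if pipe $i$ starts at $j$ and $d_{ij}=1$ if it ends there. The control at $j$ is $w_j=(u_j,s_j)$, with $u_j\in L^2(0,T)$ and measurable $s_j(t)\in\{0,1\}$. The node conditions are as follows.

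- At a node of degree one, either the inflow or the pressure equals $u_j$.
- At an ordinary node, the pressures agree and $\sum_id_{ij}q_i=0$.
- A valve has degree two. It is an ordinary node if $s_j=1$, and both flows vanish if $s_j=0$.
- A compressor has degree two, conserves the flow, and imposes $p_{\rm out}=(1+s_j(u_j-1))\,p_{\rm in}$.

Thus, at each time, the pipe ends that are not pressure-controlled are grouped into *junctions* $n$, with two junctions at a closed valve. At a junction,

$$
p_i=r_{in}\pi_n,\qquad -\sum_id_{ij}q_i=f_n, \tag{5}
$$

where $\pi_n$ is unknown, while the factors $r_{in}$ and the inflow $f_n$ are determined by the control. We fix $\Lambda\ge1$ and assume the following.

**(A1)** Degrees are at most $\Lambda$, we have $\ell_i,\alpha_i,\beta_i\in[1/\Lambda,\Lambda]$, and compressor ratios lie in $[1,\Lambda]$. Each $F_i$ is $\Lambda$-Lipschitz and nondecreasing in $q$.

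**(A2)** The nodes have given positions $\xi_j\in\mathbb Z^2$, with $|\xi_j-\xi_{j'}|_\infty\le1$ for adjacent nodes. At most $\Lambda$ nodes share a position.

For a real network, one lays a grid over the map, with the longest pipe as mesh size, and lets $\xi_j$ be the cell containing $j$. Pipes may cross.

We split every pipe at its midpoint $m_i$. The *star* $S_j$ consists of node $j$ and the adjacent half pipes. A *broken state* for a control $w$ solves (1) on all half pipes and satisfies all node conditions. We write $y_{ij}=(p_{ij},q_{ij})$ for its trace at $m_i$ from $S_j$, and $[y]_i$ for its jump at $m_i$. The *state* $y(w)$ is the broken state without jumps. It exists and is unique by Section 5.

## 3. The optimal control problem

Each node has an arbitrary nonempty set $\mathcal U_j$ of admissible controls and an arbitrary cost $K_j:\mathcal U_j\to[0,\infty)$. This allows for bounds, fixed nominations, dwell times, and start-up costs. We put

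$$
J_j(y,w)=\int_0^T\!\!\int_{S_j}|\Psi(x,t,y)|^2\,dx\,dt+K_j(w_j),\qquad J=\sum_jJ_j .
$$

**(A3)** The vector-valued function $\Psi$ is measurable and $\Lambda$-Lipschitz in $y$, and $\Psi(\cdot,\cdot,0)\in L^2$. For a given target $y^d\in L^2$, it satisfies $|\Psi(x,t,y)|\ge|y-y^d(x,t)|/\Lambda$.

The usual tracking cost is $\Psi=(y-y^d)/\sqrt2$. Quadratic penalties for pressure bounds can be appended as further components. The target need not solve any equation, and we set $y^d=y^0$ for $t\le0$. Writing $J_j(w)=J_j(y(w),w)$ and $J(w)=\sum_jJ_j(w)$, we seek

$$
J^*=\inf\{J(w): w_j\in\mathcal U_j,\ j\in V\}. \tag{6}
$$

Hard state constraints are treated in Section 6.3.

## 4. Domain decomposition

### 4.1. Virtual control problems

Partition the nodes into blocks, and let $\Gamma$ be the set of pipes joining different blocks. Fix $\sigma,\mu>0$, and let $\nu_{ij}=-d_{ij}$ be the outer normal of $S_j$ at $m_i$. Given interface data $g_{ij},h_{ij}\in L^2(0,T)$, the virtual control problem of a block $\mathcal B$ is

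$$
\begin{aligned}
\min_{y,w,v}\quad&\sum_{j\in\mathcal B}\Big(J_j(y,w)+\frac1{2\mu}\sum_{i\in\Gamma\cap E_j}\big(\|v_{ij}\|^2+\|\mu p_{ij}-h_{ij}\|^2\big)\Big)\\
\text{s.t.}\quad&\text{(1) and the node conditions hold on the sub-network }\textstyle\bigcup_{j\in\mathcal B}S_j,\\
&w_j\in\mathcal U_j,\qquad-\nu_{ij}q_{ij}+\sigma p_{ij}=g_{ij}+v_{ij}.
\end{aligned} \tag{7}
$$

This is Problem (25) of Leugering et al. (2017), with the controls and switching decisions among the variables. Eliminating $v$ leaves the penalties

$$
P_{ij}(y)=\frac1{2\mu}\big(\|\sigma p_{ij}-\nu_{ij}q_{ij}-g_{ij}\|^2+\|\mu p_{ij}-h_{ij}\|^2\big).
$$

There is exactly one trace $\zeta_{ij}$ at which $P_{ij}$ vanishes, so prescribing $(g_{ij},h_{ij})$ is the same as prescribing $\zeta_{ij}$. Moreover,

$$
C_0^{-1}\|y_{ij}-\zeta_{ij}\|^2\le P_{ij}(y)\le C_0\|y_{ij}-\zeta_{ij}\|^2. \tag{8}
$$

From now on, $C_0$ denotes constants depending only on $\Lambda,\sigma,\mu$, while $C$ may also depend on $T$.

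Let $\hat J_j=J_j+\sum_{i\in\Gamma\cap E_j}P_{ij}$ and $\hat J=\sum_j\hat J_j=J+P$. The sum $W$ of the optimal values of (7) is the infimum of $\hat J$ over all admissible controls and all associated broken states with jumps only on $\Gamma$. A *sweep with gap $\eta$* is such a pair $(\hat y,\hat w)$ with $\hat J(\hat y,\hat w)\le W+\eta$. It is computed independently on each block.

### 4.2. The Zeno phenomenon

The adjoint trace in (7) is $\phi_{ij}=v_{ij}/\mu$. For a cut pipe $i$ with ends $j,j'$, the iteration (24) of Leugering et al. (2017), with relaxation $\varepsilon\in[0,1)$, reads

$$
\binom{g_{ij'}}{h_{ij'}}^{l+1}=(1-\varepsilon)\left[2R\binom{p_{ij}}{\phi_{ij}}^{l}-\binom{g_{ij}}{h_{ij}}^{l}\right]+\varepsilon\binom{g_{ij'}}{h_{ij'}}^{l},
\qquad R=\begin{pmatrix}\sigma&-\mu\\\mu&\sigma\end{pmatrix}. \tag{9}
$$

We suppose that every problem (7) is solved to global optimality.

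**Example 1.** Take the pipes $(-2,-1)$ and $(-1,1)$, a valve at $x=-1$, zero flow at the outer ends, and the cut $x=0$. Let $\alpha_i=\beta_i=\tau=T=1$ and $F_i=0$. Pressures are measured from a constant background level. Initially $q=0$, with $p=1$ in the first pipe and $p=0$ in the second. The target is the closed-valve state for $x<0$, and the mean of the closed-valve and open-valve states for $x>0$. The cost is

$$
\frac12\int_{-2}^0|y-y^d|^2\,dx+\frac\kappa2\int_0^1|y-y^d|^2\,dx+\frac s2 .
$$

The unique optimum is $s=0$.

Solving (1) shows that the trace $(p,q)$ at $x=0$ satisfies $q=mp$ on the right and $q=b_s-m_sp$ on the left, where

$$
m=m_0=\tanh1,\qquad m_1=\tanh2,\qquad b_0=0,\qquad b_1=\sinh1/\cosh2 .
$$

The two network states have the traces $(p_0,q_0)=0$ and $(p_1,q_1)$, with $p_1,q_1>0$. The left cost in mode $s$ is a convex quadratic $\Phi_s(p)$ that does not depend on $\kappa$. The right cost is $\Phi(p)=\frac k2(p-p_1/2)^2$, where $k$ is a positive multiple of $\kappa$. Optimality in $p$ gives on the left

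$$
\binom gh=R\binom p\phi+\binom{m_sp-b_s}{m_s\phi+\Phi_s'(p)}. \tag{10}
$$

The same holds on the right with $m,0,\Phi$ in place of $m_s,b_s,\Phi_s$.

*For fixed $s$, the iteration converges.* Put $k_s=\Phi_s''\ge0$, $\rho=\sigma^2+\mu^2$, and

$$
A=\begin{pmatrix}m_s&0\\k_s&m_s\end{pmatrix}R^{-1},\qquad B=\begin{pmatrix}m&0\\k&m\end{pmatrix}R^{-1}.
$$

For $\varepsilon=0$, the iteration is affine, and the squares of its eigenvalues are the eigenvalues of $Z=(I+A)^{-1}(I-A)(I-B)(I+B)^{-1}$. We have $\rho\det(I\pm B)=(\sigma\pm m)^2+\mu(\mu\pm k)$, and likewise for $A$. Hence $|\det Z|<1$. Furthermore, $\det(I-Z)$ and $\det(I+Z)$ are positive multiples of, respectively,

$$
\begin{aligned}
\rho\det(A+B)&=(m+m_s)^2>0,\\
\rho^2\det(I+AB)&=(\rho-mm_s)^2+4\sigma^2mm_s+2\sigma\mu(mk_s+m_sk)+\mu^2kk_s>0 .
\end{aligned}
$$

These three inequalities place both eigenvalues of $Z$ in the open unit disc. Relaxation preserves convergence. At the fixed point, (9) and (10) show that $(p,\phi)$ is the same on both sides, with

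$$
p=p_s,\qquad(m+m_s)\phi=(-1)^skp_1/2-\Phi_s'(p_s). \tag{11}
$$

*At the fixed point, the other mode is strictly better.* By (10), moving the left trace by $\delta=(\delta_p,\delta_q)$ changes the left penalty by

$$
-\phi\,(m_s\delta_p+\delta_q)-\Phi_s'(p_s)\delta_p+\tfrac12\delta^\top Q\delta,
\qquad Q=\frac1\mu\begin{pmatrix}\rho&-\sigma\\-\sigma&1\end{pmatrix}. \tag{12}
$$

The matrix $Q$ has determinant one and negative off-diagonal entries. It therefore has an eigenvector with positive components and eigenvalue at most one. Let $\delta$ be the multiple of this vector that carries $(p_s,q_s)$ to the line $q=b_{1-s}-m_{1-s}p$.

For $s=0$, we have $\delta>0$ and $m_1\delta_p+\delta_q=b_1$. For $s=1$, we have $\delta<0$ and $m_0\delta_p+\delta_q=-(m_0p_1+q_1)$. In both cases,

$$
|\delta|\le c_1,\qquad(-1)^s(m_s\delta_p+\delta_q)\ge c_2>0,
$$

with absolute constants. By (11) and (12), passing to mode $1-s$ with this trace changes the left objective by at most $c_3-c_4k$, where $c_3,c_4>0$ are again absolute. We fix $\kappa$ so large that this number is negative.

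If the mode were eventually constant, the data would converge to its fixed point. By continuity, that mode would eventually not be optimal, which is a contradiction. So both modes occur infinitely often. If the data converged, their limit would be a fixed point for both modes, and (11) would give $p_0=p_1$. This proves the following.

**Theorem 1.** *There is a weight $\kappa$ in Example 1 such that, for all $\sigma,\mu>0$, all $\varepsilon\in[0,1)$, and all starting data, the iteration (9) with globally solved sub-problems switches the valve infinitely often. The interface data do not converge.*

### 4.3. Reference data and shifted partitions

We now choose the interface data once and for all. For a solution $y_i$ of (1), the function $(x/m_i)R^+$ vanishes at $x=0$. On $(0,m_i)$, it solves a transport equation with speed $c_i$ and source

$$
\frac{c_i}{m_i}R^+-\frac{x}{m_i}\frac{F_i}{\sqrt{\alpha_i}} .
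$$

Let $Z^+$ solve this linear transport problem with the same initial and boundary values, but with the source evaluated at $y^d_i$. Define $Z^-$ on $(m_i,\ell_i)$ in the same way from $((\ell_i-x)/m_i)R^-$. The *reference trace* $\zeta_i$ is the pair $(p,q)$ with Riemann invariants $Z^\pm(m_i,\cdot)$. It depends only on the data of pipe $i$.

The difference between each weighted invariant and $Z^\pm$ has zero initial and inflow values. Its source has norm at most $C_0\|y_i-y_i^d\|$. We apply (4) with $\varphi=e^{\mp x}$ and use $-cX^2+2XS\le S^2/c$. This gives

$$
\|y_i(m_i,\cdot)-\zeta_i\|\le C_0\|y_i-y_i^d\|\quad\text{for every solution }y_i\text{ of (1) on the whole pipe.} \tag{13}
$$

For an integer $L\ge2$, the *shifted decomposition* is the following method.

1. For $k=0,\dots,L-1$, group the nodes into blocks according to the value of $\lfloor(\xi_j-(k,k))/L\rfloor\in\mathbb Z^2$.
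2. For each $k$, perform one sweep with $\zeta_{ij}=\zeta_i$. Denote its control by $\hat w^k$, its gap by $\eta_k$, and the sum of the local optimal values by $W_k$.
3. Simulate the network for each $\hat w^k$ and return the best of these controls.

Every block has at most $\Lambda L^2$ nodes, and every node belongs to $L$ local problems. For $\tau>0$, these problems have $O(L^2N)$ real and binary variables, since a pipe solution is determined by its traces at one end.

## 5. Wellposedness and stability

### 5.1. A linear network problem

Consider the equations $b_ip+q'=0$ and $a_i(x)q+p'=0$, where $a_i\in L^\infty$, $b_i$ is constant, and $a_i,b_i\ge a_*>0$. We impose (5) with arbitrary inflows $f_n$, and zero pressure at pressure-controlled ends.

The matrix $(t_{\cdot\cdot})$ that maps $(p,-q)(0)$ to $(p,-q)(\ell_i)$ has determinant one. Its Picard series has nonnegative terms, so

$$
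t_{12}\ge a_*/\Lambda,\qquad t_{11},t_{22}\ge1/\lambda:=1+a_*^2/(2\Lambda^2).
$$

The flows into the pipe are

$$
q(0)=\frac{t_{11}p(0)-p(\ell_i)}{t_{12}},\qquad-q(\ell_i)=\frac{t_{22}p(\ell_i)-p(0)}{t_{12}} .
$$

Hence (5) takes the form

$$
(I-B)\Delta\pi=f. \tag{14}
$$

Here $\Delta$ is diagonal, and $\Delta_{nn}$ is the sum of the terms $r_{in}t_{11}/t_{12}$ or $r_{in}t_{22}/t_{12}$ over the pipe ends at $n$. The matrix $B\ge0$ couples only junctions joined by a pipe. Its column sums are at most $\lambda<1$, whatever the compressor ratios are. This sign structure is familiar from the monotonicity theory of Zlotnik et al. (2016).

By the Neumann series, the entries of $(I-B)^{-1}$ are at most $\lambda^{\operatorname{dist}}/(1-\lambda)$, where dist is the distance in $G$. If one end pressure of a pipe vanishes, then $|q|$ is largest at the other end. By superposition, $\|q_i\|_\infty\le(t_{11}|p(0)|+t_{22}|p(\ell_i)|)/t_{12}$. This is at most the sum of $|(\Delta\pi)_n|$ over the junctions of the pipe. Therefore

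$$
\|q_i\|_\infty\le C(a_*,\Lambda)\sum_n\lambda^{\operatorname{dist}(i,n)}|f_n|. \tag{15}
$$

If the coefficients are also uniformly bounded above, the equations give $\|p_i\|_\infty\le C\|q_i\|_\infty$.

### 5.2. Existence and uniqueness

Let $\tau>0$ and consider one time step. The difference of two pipe solutions solves the linear equations of Section 5.1, with $b_i=\beta_i/\tau$ and $\alpha_i/\tau\le a_i\le\alpha_i/\tau+\Lambda$. Since $t_{12}$ is bounded below, shooting gives a unique pipe solution for any two end pressures.

Let $\Pi(\pi)$ be the resulting vector of junction inflows. Its increments have the form (14), with $\Delta_{nn}$ in a fixed compact subset of $(0,\infty)$. For small $h>0$, the matrix $I-h(I-B)\Delta$ is nonnegative and has column sums at most $1-h(1-\lambda)\Delta_{nn}$. So $\pi\mapsto\pi-h(\Pi(\pi)-f)$ is an $\ell^1$-contraction, and the step has a unique solution.

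Now let $\tau=0$. At a pipe end, one invariant $R^{\rm arr}$ arrives and the other, $R^{\rm dep}$, departs. The flow into the pipe is $(\sqrt{\beta_i}\,p_i-R^{\rm arr}_i)/\sqrt{\alpha_i}$. Thus (5) is equivalent to

$$
\pi_n\sum_ir_{in}\sqrt{\beta_i/\alpha_i}=f_n+\sum_iR_i^{\rm arr}/\sqrt{\alpha_i},\qquad
R_i^{\rm dep}=2\sqrt{\beta_i}\,r_{in}\pi_n-R_i^{\rm arr}. \tag{16}
$$

At a pressure-controlled end, $R^{\rm dep}_i=2\sqrt{\beta_i}\,u_j-R_i^{\rm arr}$. These relations have bounded measurable coefficients. On a time interval of length $h<\min_i\ell_i/c_i$, they determine the solution along characteristics for any given right-hand side in (3). The solution depends on that right-hand side with Lipschitz constant $O(h)$ in $L^2$. Since $F_i$ is globally Lipschitz, Banach's theorem on successive intervals gives a unique state.

### 5.3. Removing the jumps

Call $\omega:V\to(0,\infty)$ a *$\vartheta$-weight* if $\omega_j\le\vartheta\omega_{j'}$ for adjacent nodes. For a pipe $i$, let $\omega_i$ be the larger of its two end weights. Let $y$ be a broken state for $w$, and put $e=y(w)-y$. We claim that, for some $\vartheta\in(1,2]$ depending only on $\Lambda$ and $T$, all $\vartheta$-weights satisfy

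$$
\sum_j\omega_j\Big(\|e\|_{L^2(S_j\times(0,T))}^2+\sum_{i\in E_j}\|e_{ij}\|^2\Big)\le C\sum_i\omega_i\|[y]_i\|^2. \tag{17}
$$

*Small steps, including $\tau=0$.* We use weighted energies as in Bastin and Coron (2016). The error satisfies homogeneous node conditions. By (16), at every node and every midpoint its invariants obey

$$
\sum|R^{\rm dep}|^2\le C_0\Big(\sum|R^{\rm arr}|^2+|[y]_i|^2\Big),
$$

where the last term occurs only at midpoints. On each half pipe of $S_j$, apply (4) to both invariants of $e$. Take $\varphi$ affine, equal to $\omega_j$ where the invariant departs and to $K\omega_j$ where it arrives. For $K$ large in terms of $\Lambda$, the arriving terms dominate the departing ones. With $\mathcal E(t)=\sum_j\omega_j\|e(t)\|_{L^2(S_j)}^2$, summation gives

$$
\mathcal E(t)+\sum_j\omega_j\sum_{i\in E_j}\int_0^t|e_{ij}|^2\,dt'\le C'\int_0^t\mathcal E\,dt'+C'\sum_i\omega_i\|[y]_i\|^2,
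$$

where $C'$ depends only on $\Lambda$. Gronwall's lemma proves (17) for $\tau\le\tau_0:=1/(2C')$.

*Large steps.* Let $\tau_0<\tau\le T$. At a time level $t$, the error solves the equations of Section 5.1 with right-hand sides bounded by $C|e(t-\tau)|$ and with jumps $-[y(t)]_i$. The coefficients are uniformly bounded above and below. On each pipe, subtract the solution with these right-hand sides, this jump, and zero end pressures. By shooting, it is bounded by $Cz_i$, where $z_i=\|e_i(t-\tau)\|+|[y(t)]_i|$. Estimate (15) applies to the remainder and yields

$$
\|e_i(t)\|_\infty\le C\sum_{i'}\lambda^{\operatorname{dist}(i,i')}z_{i'} .
$$

Choose $\vartheta\in(1,2]$ with $\vartheta\lambda<1$. By (A1) and (A2), a ball of radius $r$ contains at most $C(1+r)^2$ pipes. The kernel $(\vartheta\lambda)^{\operatorname{dist}}$ therefore has bounded row and column sums, and Schur's test gives

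$$
\sum_i\omega_i\|e_i(t)\|_\infty^2\le C\sum_i\omega_iz_i^2 .
$$

There are at most $T/\tau_0$ time levels, so (17) follows by induction.

**Theorem 2.** *Under (A1) and (A2), every control has a unique state, and (17) holds with $C$ and $\vartheta$ depending only on $\Lambda$ and $T$.*

**Remark 1.** For instantaneous control with bounded data, the cut-off in (2) can be chosen inactive. Let $\tau=T$, $p^0\ge1/\Lambda$, and $|y^0|,|u_j|\le\Lambda$. For any $M\le\infty$, a state solves the equations of Section 5.1 with bounded right-hand sides and $a_i=\alpha_i/T+F_i/q_i\ge\alpha_i/T$. On each pipe, let $\bar y$ solve these linear equations with end pressure $u_j$ at pressure-controlled ends and zero otherwise.

Testing with $\bar y$ gives $\|\bar y\|^2\le C(\|\bar y\|+\|\bar q\|_\infty)$, and the first equation gives $\|\bar q\|_\infty\le C(1+\|\bar y\|)$. So $\bar q$ is bounded, and (15), applied to $y-\bar y$, bounds $q$. No upper bound on $a_i$ was used, so this bound is independent of $M$. For $M$ large in terms of $\Lambda$ and $T$, the states thus coincide with those for the friction $\gamma_iq|q|/p^0$. After enlarging $\Lambda$, our results apply to that problem.

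## 6. Global optimality bounds

### 6.1. A single sweep

Fix a partition with $\Gamma\ne\emptyset$ and arbitrary interface data. For a fixed control, $\hat J_j^{1/2}$ is Lipschitz in the state with respect to the norm on $S_j$ that appears in (17). For $\omega\ge1$, we have $(a+b)^2\le(1+1/\omega)a^2+2\omega b^2$. Hence every broken state $y$ for a control $w$ and every $\vartheta$-weight $\omega\ge1$ satisfy

$$
\hat J(y(w),w)\le\sum_j\Big(1+\frac1{\omega_j}\Big)\hat J_j(y,w)+C\sum_i\omega_i\|[y]_i\|^2. \tag{18}
$$

Let $(\hat y,\hat w)$ be a sweep with gap $\eta$, and let $w$ be any admissible control. Let $\delta_j$ be the distance of $j$ from the end nodes of the cut pipes, and put

$$
A_j=\hat J_j(\hat y,\hat w),\qquad B_j=\hat J_j(y(w),w).
$$

We first show that the sweep cannot concentrate its cost near the cuts. As in the theory of quasi-minima (Giaquinta and Giusti, 1984), we use only comparison with competitors. Binary controls cannot be interpolated, so we splice them and let (18) repair the state.

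For an integer $r\ge0$, take $(y(w),w)$ on the stars with $\delta_j\le r$ and $(\hat y,\hat w)$ on all others. This gives an admissible control $w'$ and a broken state $y'$ for it. Jumps of $y'$ occur only on pipes $i$ whose ends $j,j'$ have $\delta_j=r$ and $\delta_{j'}=r+1$. Such a pipe is not cut, so both $y(w)$ and $\hat y$ solve (1) on all of it. By (13) and (A3),

$$
\|[y']_i\|^2\le C(A_j+A_{j'}+B_j+B_{j'}).
$$

The pair $(y(w'),w')$ is feasible for the local problems, so $\sum_jA_j\le\hat J(y(w'),w')+\eta$. Apply (18) to $y'$ with $\omega_j=\vartheta^{|\delta_j-r|}$, and cancel the terms $A_j$ with $\delta_j>r$. We obtain

$$
\sum_{\delta_j\le r}A_j\le\sum_{\delta_j\le r}B_j+C_1\sum_j\vartheta^{-|\delta_j-r|}(A_j+B_j)+\eta . \tag{19}
$$

For $\theta\in[\vartheta^{-1/2},1)$, we have

$$
\sum_{r\ge0}\theta^r\vartheta^{-|\delta_j-r|}\le C_2\theta^{\delta_j},\qquad C_2=\sum_{z\in\mathbb Z}\vartheta^{-|z|/2}.
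$$

Neither $C_1$ nor $C_2$ depends on $\theta$, so we can fix $\theta$ with $(1-\theta)C_1C_2\le\frac12$. Multiply (19) by $(1-\theta)\theta^r$, sum over $r$, and absorb the terms $A_j$ from the right-hand side. The result is the Caccioppoli-type inequality

$$
\sum_j\theta^{\delta_j}A_j\le3\sum_j\theta^{\delta_j}B_j+2\eta . \tag{20}
$$

Next, we remove the jumps of $\hat y$. On a cut pipe, (8) gives $\|\hat y_{ij}-y(w)_{ij}\|^2\le C(A_j+B_j)$ on either side, and $y(w)$ has no jump. Thus (18), applied to $\hat y$ with $\omega_j=\theta^{-\delta_j}$, yields

$$
J(\hat w)\le\hat J(y(\hat w),\hat w)\le W+\eta+\sum_j\theta^{\delta_j}A_j+C\sum_{\delta_j=0}(A_j+B_j).
$$

We insert (20). Together with the feasibility of $(y(w),w)$ for the local problems, this proves the next theorem. It is trivial for $\Gamma=\emptyset$, where we put $\theta^{\delta_j}=0$.

**Theorem 3.** *Assume (A1)–(A3). There are $C$ and $\theta\in(0,1)$, depending only on $\Lambda,T,\sigma,\mu$, such that for every partition, all interface data, every sweep $(\hat y,\hat w)$ with gap $\eta$, and every admissible control $w$,*

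$$
J(\hat w)\le W+C\Big(\sum_j\theta^{\delta_j}J_j(w)+P(y(w))+\eta\Big),\qquad W\le J(w)+P(y(w)).
$$

### 6.2. Averaging over the shifts

The error terms in Theorem 3 involve only the comparison control $w$, which we can keep fixed while the partition moves. Write $P^k$ and $\delta_j^k$ for the quantities belonging to shift $k$. Every pipe is cut for at most two shifts. By (8), (13), and (A3),

$$
\sum_kP^k(y(w))\le C_0J(w). \tag{21}
$$

An end node of a cut pipe has a coordinate congruent to $k$ or $k-1$ modulo $L$. Hence $\delta_j^k\le r$ holds for at most $4(r+1)$ shifts, and

$$
\sum_k\theta^{\delta_j^k}=(1-\theta)\sum_{r\ge0}\theta^r\,\#\{k:\delta_j^k\le r\}\le\frac4{1-\theta}.
$$

Let a bar denote the mean over $k$. Averaging Theorem 3 and taking the infimum over $w$ gives

$$
\frac1L\sum_kJ(\hat w^k)\le\bar W+\frac CLJ^*+C\bar\eta,\qquad\bar W\le\Big(1+\frac{C_0}L\Big)J^* .
$$

The left-hand side of the first inequality is at least $J^*$, and the gaps can be made arbitrarily small. This also bounds $\bar W$ from below, and we arrive at the main result.

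**Theorem 4.** *Assume (A1)–(A3), and let $\tau=0$ or $\tau=T/N$. For every $L\ge2$, the shifted decomposition, whose sub-networks have at most $\Lambda L^2$ nodes, satisfies*

$$
\min_kJ(\hat w^k)\le\frac1L\sum_kJ(\hat w^k)\le\Big(1+\frac CL\Big)J^*+C\bar\eta
$$

*and*

$$
\Big(1-\frac CL\Big)J^*\le\bar W\le\Big(1+\frac{C_0}L\Big)J^* .
$$

*Here $C$ depends only on $\Lambda,T,\sigma,\mu$, and $C_0$ only on $\Lambda,\sigma,\mu$. In particular, if the local problems are solved globally up to a relative gap $1/L$, the returned control is within a factor $1+C/L$ of the global optimum of (6).*

The number $\bar W/(1+C_0/L)$ is a lower bound for $J^*$ obtained from the local problems alone. Its constant does not depend on the horizon.

### 6.3. State constraints

Suppose that the state on $S_j$ must also lie in a given set $\mathcal Y_j$, defined for instance by pointwise bounds on pressure and flow. Let the constrained optimal value $J_c^*$ be finite. Spliced controls may now be infeasible, so we argue differently. We add the constraints to (7) and multiply the interface terms by $\sqrt L$. We perform the $L$ sweeps with gaps at most $\eta$ and select the one with the smallest objective value. By (21), applied to feasible controls, it satisfies

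$$
J(\hat y,\hat w)+\sqrt L\,P(\hat y)\le(1+C_0/\sqrt L)J_c^*+\eta .
$$

Both sides of a cut use the same reference trace, so $\sum_i\|[\hat y]_i\|^2\le CP(\hat y)$ by (8). Estimate (17) with $\omega=1$ gives $\|y(\hat w)-\hat y\|^2\le CP(\hat y)$. By the Cauchy–Schwarz inequality,

$$
J(\hat w)\le\big(J(\hat y,\hat w)^{1/2}+CP(\hat y)^{1/2}\big)^2\le\Big(1+\frac{C^2}{\sqrt L}\Big)\big(J(\hat y,\hat w)+\sqrt L\,P(\hat y)\big).
$$

**Theorem 5.** *Under (A1)–(A3), the selected control satisfies*

$$
J(\hat w)\le\Big(1+\frac C{\sqrt L}\Big)(J_c^*+\eta),\qquad
\sum_j\operatorname{dist}_{L^2}\big(y(\hat w)|_{S_j},\mathcal Y_j\big)^2\le\frac C{\sqrt L}(J_c^*+\eta).
$$

## 7. Limits of decomposition

**Example 2.** Let $H$ be a connected simple graph with $|H|$ vertices and degrees at most three. Replace its edges by pipes, and add dead-end pipes until every vertex has degree three. To each vertex $j$, attach a feed pipe, followed by a valve and a dead-end reservoir pipe. Let $\ell_i=\alpha_i=\beta_i=1$, $F_i=0$, $\tau=0$, and $T=2$. The decisions $s_j$ are constant in time and cost $s_j$. Initially $q=0$, with $p=4$ in the reservoirs and $p=0$ elsewhere. The target is $y^0$, except that the reservoir pressure is lowered by $53/20$. The tracking integrand is $5|p-p^d|^2+|q-q^d|^2$.

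Opening valve $j$ sends the wave $(2,2)$ into the feed pipe and $(-2,2)$ into the reservoir. Here we list changes of $(p,q)$ from the initial state, with flows counted away from the reservoir's dead end. At $t=1$, reflection turns these values into $(1,3)$ and $(-4,0)$, and the wave $(1,1)$ enters the other three pipes at $j$. No further node is reached before $t=2$. Thus $y=y^0+\sum_js_jY_j$, where $Y_j$ is the wave pattern just described.

In the norm of the tracking cost, the reservoir, the feed pipe, and the other pipes contribute $\|Y_j\|^2=64+31+9=104$. The cross term with $y^0-y^d$ is $2\cdot5\cdot\frac{53}{20}\cdot(-4)=-106$. Waves from adjacent vertices overlap in a space-time region of area $1/4$, so $\langle Y_j,Y_{j'}\rangle=(5-1)/4=1$. Hence

$$
J(s)=a|H|-\sum_js_j+2\sum_{jj'\in E(H)}s_js_{j'},\qquad a=10\,(53/20)^2<71. \tag{22}
$$

Deleting one end of each edge between open vertices leaves an independent set of size at least $\sum s_j-\sum s_js_{j'}$. So the minimizers of (22) are exactly the maximum independent sets of $H$, and every other control costs at least one more.

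A *rule of range $L$* determines the control at each node from the graph, the positions, and the data located within distance $L$ of the node in the maximum norm. Each shift of our method is such a rule if the local solver is deterministic. We use an indistinguishability argument of the kind introduced by Linial (1992).

Let $H$ be a path laid along a coordinate axis, with all attached nodes placed at the position of their vertex. Let it consist of $n$ segments of $2L+3$ vertices, each followed by a vertex whose valve is locked shut. In each segment, independently and with probability $1/2$, lock the two end valves as well. The unique optimal pattern of a segment then consists of its even vertices if the ends are locked, and of its odd vertices otherwise.

At the middle vertex, a rule of range $L$ cannot see which case holds. Its number of wrong middle decisions is therefore binomial with parameters $n$ and $1/2$. By Chebyshev's inequality, this number is below $n/4$ with probability at most $4/n$. Given $K$ rules and $n>4K$, there is thus an instance on which each rule loses at least $n/4$, while $J^*\le71n(2L+4)$.

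For the complexity statements, we use the theorem of Alimonti and Kann (2000) that the maximum independent set problem on cubic graphs is APX-complete. In particular, it has no polynomial-time approximation scheme unless P = NP. A cubic graph has an independent set of size at least $|H|/4$. So a $(1+\varepsilon)$-optimal control in (22) yields an independent set of at least $1-284\varepsilon$ times the maximum size.

To achieve (A2), number the vertices and place vertex $j$ at $(j,j)$. Route each edge $jj'$, $j<j'$, along grid lines through $(j',j)$. Subdivide it once at each intermediate lattice point, and twice at the corner. At most six routes meet any point, so (A2) holds with an absolute $\Lambda$. Each edge receives an even number of new vertices, and every pair of them raises the independence number by exactly one (Poljak, 1974). Exact optimization therefore remains NP-hard. Finally, a relative error below $1/(71|H|)$ in (22) forces exact optimality.

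**Theorem 6.** *There is an absolute $\Lambda$ such that the following statements hold for Problem (6) with $\tau=0$, $T=2$, and (A1), (A3).*

1. *For every integer $L\ge1$ and every finite family of rules of range $L$, there is an instance satisfying (A2) on which each rule has cost at least $(1+1/(2000L))J^*>0$.*
2. *Under (A2), the problem is NP-hard. Unless P = NP, no algorithm achieves the factor $1+\varepsilon$ in time polynomial in the input size and $1/\varepsilon$.*
3. *Without (A2), the problem has no polynomial-time approximation scheme unless P = NP.*

## 8. Conclusion

Iterating on the interface data of the virtual control problems can fail for every choice of parameters once a valve is optimized. Under (A1)–(A3), solving the same problems once on shifted partitions approximates the global mixed-integer optimum at the best order available to local methods. The size of the sub-problems is governed by the accuracy and does not grow with the network.

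Some restrictions remain. The constant $C$ in our proof grows exponentially with $T$, and we have not studied its practical size. The cost must control the full state, and hard state constraints are satisfied only approximately. Whether stabilizability assumptions allow a decomposition in space and time with a horizon-independent guarantee is left open.
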